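\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\cV}{\check V}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\scl}{\xrightarrow{\mathcal{L}_s}}
\DeclareMathOperator{\trace}{trace}

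\title[Screened Gaussian quasi-likelihood inference]
{Screened Gaussian quasi-likelihood inference for volatility under frequent spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study parametric volatility regression from $n$ high-frequency observations whose covariate and response are contaminated by jumps and spikes. Eguchi and Masuda proved asymptotic mixed normality of robustified quasi-likelihood estimators when the number of spikes stays bounded. We prove it, for a new estimator, when each observation may carry a spike with conditional probability up to any constant below $1/2$. The spikes need no moments and may depend on the present and past of the path. Only the probability $\pi_n$ of a \emph{small} spike affects the rate. If spikes have vanishing frequency and $\pi_n=o(n^{-1/2}(\log n)^{-3/2})$, the estimator has the efficient limit law of the uncontaminated model. If $\pi_n\ge n^{-\kappa}$ with $\kappa<1/2$, the attainable error is of order $n^{-1/4}\pi_n^{1/2}\{\log(1/\pi_n)\}^{1/4}$. A matching lower bound shows that this order is optimal, including the logarithm.
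\end{abstract}

\maketitle

\section{Introduction}

Consider the estimation of $\theta$ in the volatility regression
\[
dY_t=\mu_t\,dt+\sigma(X_t,\theta)\,dw_t,\qquad dX_t=\mu'_t\,dt+\sigma'_t\,dw'_t,
\]
from observations at the times $t_j=jT/n$, $0\le j\le n$, with $T$ fixed. For clean data, the Gaussian quasi-maximum-likelihood estimator (GQMLE) is asymptotically mixed normal at rate $\sqrt n$, and its covariance $\I(\tz)^{-1}$ is the efficient one; see \cite{GJ93,Gob01,UY13}. We are interested in data that also contain jumps and \emph{spikes}, meaning errors added to single observations. Earlier work on such data includes the following.
\begin{itemize}
\item \textit{Jump filters and outlier-robust variations.} Large increments can be removed by local or global thresholds \cite{Man09,IY21}. Christensen, Oomen and Podolskij \cite{COP10,COP14} showed that quantile-based and pre-averaged estimators of integrated variance withstand finitely many outliers. Moving-window filters are used to clean prices before estimation \cite{BG06,DS26}.
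\item \textit{Divergence-based quasi-likelihoods.} The closest result to ours is the main theorem of Eguchi and Masuda \cite{EM25}. They proved that the density-power and H\"older-based GQMLEs are asymptotically mixed normal at rate $\sqrt n$, and efficient if the tapering parameter decreases suitably. They require a bounded number of jumps and spikes, a conditional contamination probability of order $n^{-\kappa}$ with $\kappa>1/2$, and moments of every order for the covariate spikes. Model selection under jumps is treated in \cite{EM26}. For ergodic diffusions, the limit theorems of \cite{LS13,NS26} concern uncontaminated data.
\item \textit{Frequent outliers.} For an independent Gaussian sample with a proportion $\ve$ of arbitrary outliers, the minimax error for the variance is of order $n^{-1/2}+\ve$ \cite{CGR18}. It improves only by a logarithm for mean-shift outliers \cite{KG24}. Arbitrary corruptions at random times were studied in \cite{CKMY22} for state estimation in a linear system with known parameters.
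\end{itemize}

Our aim is to obtain the conclusion of \cite{EM25} when spikes are frequent, and to find the best possible rate. We assume only that, given the past, a spike occurs with probability at most $\ve_n\le\bar\ve<1/2$. We write $\pi_n\le\ve_n$ for the corresponding bound on spikes whose size is at most of order $n^{-1/2}(\log n)^2$. Our estimator discards the observations that disagree with most of their predecessors, and applies the Gaussian quasi-likelihood to overlapping increments over about $K$ steps.

Theorem \ref{thm:main} gives its asymptotic mixed normality at a rate of order $\sqrt{n/K}$. With $K=1$, it yields the efficient limit whenever $\ve_n\to0$ and $\pi_n=o(n^{-1/2}(\log n)^{-3/2})$. This covers the contamination model of \cite{EM25}. For spike sizes with a bounded density, it also covers $\ve_n=n^{-\kappa}$ for every $\kappa>0$. For unrestricted sizes and $0<\kappa<1/2$, a suitable $K$ gives an error of order
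\[
n^{-(1+2\kappa)/4}(\log n)^{1/4},
\]
and for a fixed proportion of spikes and bounded coefficients it gives $n^{-1/4}$. In the same settings, the estimators of \cite{EM25} can have errors of order $n^{-\kappa}$ and $1$, respectively. Theorem \ref{thm:lower} shows that no estimator improves on our rates. To our knowledge, neither the limit theorem nor the lower bound was known for such contamination. The rate $n^{-1/4}$ also occurs under independent Gaussian measurement errors \cite{GlJ01}, but for a different reason: the spikes in our lower bound are only about as large as one increment, and they are harmful because they depend on the path.

Several ingredients are borrowed. Comparing an observation with its neighbours is common practice \cite{BG06}. Averaging overlapping increments is the subsampling device of \cite{ZMA05}. Realized variances along stopping times are analysed in \cite{Fuk10,LMRZZ14}, and the separation of contaminated terms from a clean quasi-likelihood follows \cite{EM25}. The new steps are the screening rule with its bound on the surviving spikes (Lemmas \ref{lem:screen} and \ref{lem:remove}) and the construction for the lower bound.

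Section \ref{sec:model} describes the model. Section \ref{sec:est} defines the estimator and states the results, and Section \ref{sec:ex} works out two examples. The proofs are in Appendices \ref{app:aux}--\ref{app:lower}.

\subsection*{Basic notation and convention}
The letter $C$ stands for positive constants free of $n$, and $a\lesssim b$ means $a\le Cb$. Inequalities are asserted for $n$ large enough. We write $|\cdot|$ for the Euclidean norm, $I(\cdot)$ for an indicator, $B^{\otimes2}=BB^\top$, and $B[B']=\trace(BB'^\top)$. Square brackets also denote the action of a linear form. The arrow $\scl$ denotes $\F$-stable convergence in law, and $\eta\sim N_p(0,I_p)$ is independent of $\F$. Throughout,
\[
h=T/n,\qquad t_j=jh,\qquad L=\lceil(\log n)^2\rceil,
\]
and $P^{j-1}$, $E^{j-1}$ are conditional on $\F_{t_{j-1}}$.

\section{Volatility regression model with frequent spikes}\label{sec:model}

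\subsection{Setup and assumptions}
Let $w'=(w,w^\dagger)$ be a standard Wiener process on a filtered space $(\Omega,\F,(\F_t)_{t\le T},P)$ satisfying the usual conditions. As in \cite{EM25}, the latent response in $\R^d$ and the latent covariate in $\R^{d'}$ are
\begin{align*}
Y^\star_t&=Y^\star_0+\int_0^t\mu_u\,du+\int_0^t\sigma(X^\star_{u-},\tz)\,dw_u+J_t,\\
X^\star_t&=X^\star_0+\int_0^t\mu'_u\,du+\int_0^t\sigma'_{u-}\,dw'_u+J'_t.
\end{align*}
The function $\sigma$ is known and measurable, and $\tz$ lies in a bounded convex domain $\Theta\subset\R^p$. Put $S=\sigma^{\otimes2}$. We observe
\[
V_j=(X_{t_j},Y_{t_j})=(X^\star_{t_j},Y^\star_{t_j})+U_j+\Xi_j,\qquad 0\le j\le n.
\]
Here $U_j=(\Upsilon'_j,\Upsilon_j)$ are the spikes, and $\Xi_j=(\xi'_j,\xi_j)$ are a few exceptional errors on which we impose no probabilistic structure. Both arrays may depend on $n$, and $U_0=\Xi_0=0$.

\begin{ass}[Coefficients]\label{A:coef}
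The matrix $S(x,\theta)$ is positive definite, and $\p_x^k\p_\theta^lS$ is continuous on $\R^{d'}\times\overline\Theta$ for $k\le2$ and $l\le3$. The processes $\mu,\mu',\sigma'$ are adapted and c\`adl\`ag.
\end{ass}

\begin{ass}[Jumps and exceptional errors]\label{A:jump}
The processes $J,J'$ are adapted c\`adl\`ag step processes with finitely many jumps in $[0,T]$, and
\[
\#\{1\le j\le n:\ \xi'_j\ne0\text{ or }\xi_j\ne\xi_{j-1}\}=O_p(1).
\]
\end{ass}

\begin{ass}[Spikes]\label{A:spike}
Each $U_j$ is $\F_{t_j}$-measurable. There are numbers $n^{-1}\le\pi_n\le\ve_n\le\bar\ve<1/2$ such that, for $1\le j\le n$,
\[
P^{j-1}[U_j\ne0]\le\ve_n,\qquad P^{j-1}\big[0<|U_j|\le L\sqrt h\,\big]\le\pi_n .
\]
\end{ass}

One can always take $\pi_n=\ve_n$, in which case the sizes are unrestricted. Both the occurrence and the value of $U_j$ may depend on the earlier spikes and on the whole path up to and including $t_j$. Define
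\[
\I_{kl}(\tz)=\frac1{2T}\int_0^T\trace\big(S^{-1}(\p_{\theta_k}S)S^{-1}(\p_{\theta_l}S)\big)(X^\star_t,\tz)\,dt .
\]

\begin{ass}[Identifiability]\label{A:id}
Almost surely, $\I(\tz)$ is positive definite and $\int_0^T|S(X^\star_t,\theta)-S(X^\star_t,\tz)|\,dt>0$ for all $\theta\in\overline\Theta\setminus\{\tz\}$.
\end{ass}

The estimator uses a tolerance $A=A_n\ge1$ and an integer span $K=K_n\ge1$.

\begin{ass}[Tuning parameters]\label{A:tune}
We have $K=O(n^{\iota})$ for some $\iota<1$, $A=O(\sqrt{\log n})$, and one of the following:
\begin{enumerate}
\item $A\to\infty$;
\item $\mu,\mu',\sigma'$ and $\sigma(\cdot,\tz)$ are bounded, and $A\ge A_0$. Here $A_0$ is the constant of Lemma \ref{lem:screen}, which depends only on these bounds, $T$, the dimensions and $\bar\ve$.
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:EM}
By their finiteness assumption, the spikes of \cite{EM25} qualify as exceptional errors $\Xi_j$. Their contamination model is therefore contained in the case $U_j\equiv0$, $\ve_n=\pi_n=1/n$ of ours. We do not need their growth and moment conditions or their bound on the jump probabilities. Assumption \ref{A:id} states identifiability in the pathwise form used in \cite[Lemma B.1]{EM25}.
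\end{rem}

\subsection{Preliminary observation}\label{sec:prelim}
We first explain why a different estimator is needed. Let $d=1$, $S=\theta$, $\Theta=(1/2,3)$ and $Y^\star=w$, so that $\tz=1$. Let $\Upsilon_j=\sqrt h\,B_jN_j$, where the Bernoulli$(\ve_n)$ variables $B_j$, the standard normal variables $N_j$ and $w$ are independent. Given $(B_j)$, the scaled increment $y=h^{-1/2}(Y_{t_j}-Y_{t_{j-1}})$ is $N(0,v)$ with $v=1+B_{j-1}+B_j$, where $B_0=0$.

Let $\lambda\in(0,1]$ be the tapering parameter of \cite{EM25}. Up to a normalizing factor, the density-power and H\"older-based quasi-scores at $\theta=1$ have the summands
\[
(y^2-1)e^{-\lambda y^2/2}+\frac{\lambda}{(1+\lambda)^{3/2}}
\qquad\text{and}\qquad
\Big(y^2-\frac1{1+\lambda}\Big)e^{-\lambda y^2/2}.
\]
Their means under $N(0,v)$ are
\[
\frac{(1-\lambda)(v-1)-\lambda}{(1+\lambda v)^{3/2}}+\frac{\lambda}{(1+\lambda)^{3/2}}
\qquad\text{and}\qquad
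\frac{v-1}{(1+\lambda)(1+\lambda v)^{3/2}} .
\]
Both vanish at $v=1$, and both are bounded below by a positive constant for $v\in\{2,3\}$ and $\lambda\in[0,1]$. The summands are $1$-dependent, so each averaged quasi-score is at least $\ve_n/C+O_p(n^{-1/2})$. Its derivative in $\theta$ is bounded by $C$ times the average of $1+y^4$. Hence, if $\sqrt n\,\ve_n\to\infty$, both estimators miss $\tz$ by at least $\ve_n/C$ with probability tending to one, for every sequence $\lambda_n\in(0,1]$.

The following heuristic suggests a remedy. A spike changes one level of the path, so it enters an increment over $K$ steps only through the endpoints. If the spikes that survive a screening have probability $\pi_n$ and size $\ell\sqrt h$, the relative bias of a squared increment is of order $\pi_n\ell/\sqrt K$. The stochastic error is of order $\sqrt{K/n}$, and the two balance at $K\asymp\sqrt n\,\pi_n\ell$.

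\section{Screened Gaussian quasi-likelihood function}\label{sec:est}

\subsection{Screening}
Set $V_j=V_0$ for $j<0$. We say that the index $j\in\{0,\dots,n\}$ is \emph{retained} if
\begin{equation}\label{eq:rule}
\#\big\{1\le i\le r:\ |V_j-V_{j-i}|\le Ai\sqrt h\big\}\ge\frac r2
\qquad\text{for every }r=1,\dots,L .
\end{equation}
Let $\nu(j)$ be the first retained index not smaller than $j$, or $\infty$ if there is none. The long windows in \eqref{eq:rule} guard against runs of spikes, and the short windows keep the surviving spikes small. The rule looks only backwards, so discarding clean observations does not destroy the martingale structure of the quasi-score.

\subsection{Quasi-likelihood}
For $j\le n-K$ with $\nu(j+K)\le n$, put
\[
\tau_j=\frac{\nu(j+K)-\nu(j)}K,\qquad
\sy_j=\frac{Y_{t_{\nu(j+K)}}-Y_{t_{\nu(j)}}}{\sqrt{Kh}} .
\]
Let $\mathcal J_n$ be the set of those $j\ge0$ for which, in addition, $|\sy_j|\le4L$. This restriction limits the effect of jumps. With
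\[
\mathsf q(x,\tau,y;\theta)=-\frac12\big\{\tau\log\det S(x,\theta)+S(x,\theta)^{-1}[y^{\otimes2}]\big\},
\]
we define
\[
\HH_n(\theta)=\sum_{j\in\mathcal J_n}\mathsf q\big(X_{t_{\nu(j)}},\tau_j,\sy_j;\theta\big).
\]
The \emph{screened GQMLE} $\tes$ is any measurable maximizer of $\HH_n$ over $\overline\Theta$.

\subsection{Main results}
Write
\[
\ell_n=A+\sqrt{\log(1/\pi_n)},\qquad
\beta_n=\pi_n\ell_n\frac{\sqrt{K+L}}K,\qquad
v_K=\frac{2K^2+1}{3K}.
\]
Note that $v_1=1$ and $2K/3\le v_K\le K$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A:coef}--\ref{A:tune} hold, and let $\beta_n\to0$.
\begin{enumerate}
\item We have $\tes-\tz=O_p\big(\sqrt{K/n}+\beta_n\big)$ and $\hat\I_n:=-n^{-1}\p_\theta^2\HH_n(\tes)\cip\I(\tz)$.
\item Suppose further that $\beta_n=o(\sqrt{K/n})$, and that either $K\to\infty$, or $\ve_n\to0$ and $A\to\infty$. Then
\begin{equation}\label{eq:clt}
\sqrt{n/v_K}\,(\tes-\tz)\scl\I(\tz)^{-1/2}\eta .
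\end{equation}
Consequently, $\sqrt{n/v_K}\,\hat\I_n^{1/2}(\tes-\tz)$ converges in law to $N_p(0,I_p)$.
\end{enumerate}
\end{thm}

To read off the rates, put
\[
r_n=n^{-1/4}\pi_n^{1/2}\{\log(1/\pi_n)\}^{1/4},\qquad K_n^*=\lceil nr_n^2\rceil .
\]

\begin{cor}\label{cor}
Let Assumptions \ref{A:coef}--\ref{A:tune} hold.
\begin{enumerate}
\item Let $\pi_n=o(n^{-1/2}(\log n)^{-3/2})$ and $K=1$. Then $\tes-\tz=O_p(n^{-1/2})$. If also $\ve_n\to0$ and $A\to\infty$, then
\[
\sqrt n(\tes-\tz)\scl\I(\tz)^{-1/2}\eta.
\]
\item Let $\pi_n\ge n^{-\kappa}$ for some $\kappa<1/2$, and let $A=O(\sqrt{\log(1/\pi_n)})$. Then $K=K_n^*$ gives $\tes-\tz=O_p(r_n)$, and \eqref{eq:clt} holds whenever $K/K_n^*\to\infty$.
\end{enumerate}
\end{cor}

Indeed, $\beta_n\lesssim\pi_n(\log n)^{3/2}$ in the first case. In the second, $K\ge K_n^*\ge L$, so that $\beta_n\lesssim(K_n^*/K)\sqrt{K/n}$.

The rate $r_n$ cannot be improved even in the simplest submodel. Let $Y^\star=\sqrt\theta\,w$ with $d=1$ and $\theta\in[1,2]\subset\Theta$, with no covariate, jumps or exceptional errors. Let $\mathcal P_n$ be the set of pairs $(\theta,\mathsf P)$ in which $\mathsf P$ is the law of $(Y_{t_j})_{j\le n}$ under some filtration and some spikes obeying Assumption \ref{A:spike} with the given $\pi_n$ and $\ve_n$.

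\begin{thm}\label{thm:lower}
For each $\kappa\in(0,1/2)$ there is $c>0$ such that, whenever $n^{-\kappa}\le\pi_n\le\ve_n\le\bar\ve$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{(\theta,\mathsf P)\in\mathcal P_n}
\mathsf P\big[|\tilde\theta_n-\theta|\ge c\,r_n\big]\ge\frac25,
\]
where the infimum is over all estimators.
\end{thm}

In this submodel, $\tes$ is the projection of $\sum_{j\in\mathcal J_n}\sy_j^2/\sum_{j\in\mathcal J_n}\tau_j$ onto $\overline\Theta$, and the constants in Appendix \ref{app:aux} do not depend on the element of $\mathcal P_n$. The bound $O_p(r_n)$ is therefore uniform over $\mathcal P_n$, and $r_n$ is the minimax rate.

\begin{rem}
The constant $1/2$ in Assumption \ref{A:spike} is sharp. Let $Y_{t_j}$ equal $w_{t_j}$ or $\sqrt2\,w^\dagger_{t_j}$ according to independent fair coins. The same law then arises from $\theta=1$ and from $\theta=2$, each with spike probability $1/2$.
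\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Spike sizes with a bounded density}
Suppose that $P^{j-1}[0<|U_j|\le x]\le C\ve_nx$ for all $x>0$. We may then take $\pi_n\lesssim\ve_nn^{-1/2}(\log n)^2+n^{-1}$ and $A=\sqrt{\log n}$. Corollary \ref{cor}(1) gives the efficient limit as soon as $\ve_n=o((\log n)^{-7/2})$. Thus $n/(\log n)^4$ spikes cost nothing asymptotically.

For a constant $\ve_n$, as in the spike simulations of \cite{EM25}, Theorem \ref{thm:main} gives \eqref{eq:clt} with $K=\lceil(\log n)^3\rceil$. If instead the nonzero spikes are bounded away from zero, $K=1$ is $\sqrt n$-consistent for every constant $\ve_n<1/2$.

\subsection{Unrestricted spike sizes}
Let $\pi_n=\ve_n\asymp n^{-\kappa}$ with $0\le\kappa\le1$. The table lists orders of the estimation error. Its last column comes from Section \ref{sec:prelim}, and the case $\kappa=0$ uses Assumption \ref{A:tune}(2).
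\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
 & screened GQMLE & lower bound & GQMLEs of \cite{EM25}\\ \hline
$\kappa>1/2$ & $n^{-1/2}$, efficient & $n^{-1/2}$ & \\
$0<\kappa<1/2$ & $n^{-(1+2\kappa)/4}(\log n)^{1/4}$ & the same & at least $n^{-\kappa}$\\
$\kappa=0$ & $n^{-1/4}$ & the same & inconsistent
\end{tabular}
\end{center}
At $\kappa=1/2$, Theorem \ref{thm:main} matches the classical lower bound $n^{-1/2}$ only up to a power of $\log n$. The choice of $K$ uses an upper bound for $\pi_n$. We do not study data-driven choices or finite-sample performance.

\appendix

\section{Auxiliary asymptotics}\label{app:aux}

Assumptions \ref{A:coef}--\ref{A:tune} are in force. Write the continuous part of $(X^\star,Y^\star)$ as
\[
\cV_t=(\check X_t,\check Y_t)=\int_0^tb_u\,du+M_t,\qquad M_t=\int_0^tc_u\,dw'_u .
\]
Superscripts $X$ and $Y$ select the corresponding components.

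We may assume that $b$, $c$ and $X^\star$ are bounded. To see this, replace them by zero from the first time that $|b|+|\sigma'|+|X^\star|$ exceeds a given level, leaving the filtration and the spikes unchanged. Nothing is altered on the event that the level is never exceeded. This event does not depend on $n$, and its probability is arbitrarily close to one. Pathwise identities below are understood on it.

Extend $\cV$, $M$, $X^\star$ and the filtration to be constant outside $[0,T]$, and put $U_j=0$ for $j\notin\{1,\dots,n\}$. The exponential martingale inequality gives, for $x,z>0$,
\begin{equation}\label{eq:subg}
P\Big[\sup_{u\le t\le u+x}|\cV_t-\cV_u|>z\sqrt x\ \Big|\ \F_u\Big]\le Ce^{-z^2/C}.
\end{equation}

\subsection{Properties of the screening}
We first apply the rule \eqref{eq:rule} to the auxiliary data
\[
V_j^\circ=\cV_{t_j}+U_j,\qquad j\in\Z,
\]
which have spikes but no jumps or exceptional errors. Indices that pass are called \emph{$\circ$-retained}. Define $\nu^\circ(j)$ accordingly. Then $s_j:=t_{\nu^\circ(j)}$ is a nondecreasing sequence of stopping times. Put
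\begin{gather*}
y_j=h^{-1/2}|\cV_{t_j}-\cV_{t_{j-1}}|,\qquad \zeta_j=I(U_j\ne0)+y_j/A,\\
R_j=\max\{r\ge0:\ \zeta_{j-r+1}+\dots+\zeta_j\ge r/2\}.
\end{gather*}
The variable $R_j$ is $\F_{t_j}$-measurable, and it is finite because $\zeta_i=0$ for $i\le0$. We control it by the ladder-epoch argument familiar from queueing theory.

\begin{lem}\label{lem:screen}
There are constants $A_0\ge1$ and $\varrho<1$ such that the following hold for $A\ge A_0$ and all $j$.
\begin{enumerate}
\item $P[R_j\ge r]\le C\varrho^r$. If $\ve_n\to0$ and $A\to\infty$, then $\sup_jP[R_j\ge1]\to0$.
\item The interval $[j-R_j,j]$ contains a $\circ$-retained index.
\item If $j$ is $\circ$-retained and $R_{j-1}<L$, then $h^{-1/2}|U_j|\le2A(1+R_{j-1})+y_j$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\gamma=(1/2-\bar\ve)/2$. By \eqref{eq:subg},
\[
E^{j-1}[\zeta_j]\le\ve_n+C/A\le1/2-\gamma
\]
for $A\ge A_0$, and the conditional exponential moments of $\zeta_j$ are uniformly bounded. For a small fixed $\lambda>0$ we thus have
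\[
E^{j-1}[e^{\lambda(\zeta_j-1/2)}]\le1-\lambda\gamma+C\lambda^2=:\varrho<1.
\]
Markov's inequality now gives
\[
P[\zeta_{j-r+1}+\dots+\zeta_j\ge r/2]\le\min\{\varrho^r,\ 2(\ve_n+C/A)\},\qquad r\ge1.
\]
Summing over $r$ proves both claims.

(2) Suppose first that $R_j=0$. Then $U_j=0$. Since $\zeta_{j-r}+\dots+\zeta_j<(r+1)/2$, at most $r/2$ of the $r$ predecessors of $j$ carry a spike. If $j-i$ carries none, then
\[
|V_j^\circ-V^\circ_{j-i}|\le\sqrt h\,(y_{j-i+1}+\dots+y_j)\le Ai\sqrt h/2.
\]
Hence $j$ is $\circ$-retained.

For general $j$, define $W_0=0$ and $W_i-W_{i-1}=\zeta_i-1/2$. As $W_i\to+\infty$ for $i\to-\infty$, there is a smallest minimizer $g$ of $W$ on $\{i\le j\}$. We have $W_g<W_i$ for all $i<g$, so $R_g=0$. We also have $W_j\ge W_g$, so $R_j\ge j-g$.

(3) Let $r=R_{j-1}+1\le L$, so that $\zeta_{j-r}+\dots+\zeta_{j-1}<r/2$. Fewer than $r/2$ of the $r$ predecessors carry a spike, and at least $r/2$ are counted in \eqref{eq:rule}. Some $i\le r$ therefore satisfies both $U_{j-i}=0$ and $|V_j^\circ-V_{j-i}^\circ|\le Ar\sqrt h$. It follows that
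\[
|U_j|\le Ar\sqrt h+|\cV_{t_j}-\cV_{t_{j-i}}|\le\sqrt h\,(Ar+Ar/2+y_j).\qedhere
\]
\end{proof}

By part (2), $\nu^\circ(j)-j>r$ implies $R_{j+r}>r$. Hence $\nu^\circ(j)-j$ has uniformly exponential tails. The quantity $g_n:=\sup_jE[(\nu^\circ(j)-j)^2]^{1/2}$ is bounded, and it tends to zero if $\ve_n\to0$ and $A\to\infty$. In particular,
\begin{equation}\label{eq:gn}
g_n/K\to0\quad\text{under the conditions of Theorem \ref{thm:main}(2).}
\end{equation}
Part (2) also gives
\begin{equation}\label{eq:mult}
\#\{j:\ \nu^\circ(j)=i\}\le1+R_{i-1}.
\end{equation}

Let $\Omega_n$ be the event on which the following hold:
\begin{itemize}
\item $R_j\le C_0\log n$ for $0\le j\le2n$;
\item $|\cV_t-\cV_{t_i}|\le\sqrt{L(k-i)h}$ for $0\le i<k\le n$ and $t\in[t_i,t_k]$;
\item any $L$ consecutive indices carry at most $(1/2-\gamma)L$ spikes.
\end{itemize}
For a large constant $C_0$, union bounds give $P[\Omega_n]\to1$. Here we use Lemma \ref{lem:screen}(1), \eqref{eq:subg}, and Azuma's inequality with $\bar\ve=1/2-2\gamma$. Since $A\log n=o(L)$, on $\Omega_n$ we have
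\begin{equation}\label{eq:onOmega}
\nu^\circ(j)\le j+L\quad(0\le j\le n),\qquad
|U_i|\le L\sqrt h\quad\text{for every $\circ$-retained }i.
\end{equation}

\subsection{Removing the contamination}
Put $m=K+L$ and $N=n-m$. Define the spike-free quasi-likelihood along the times $s_j$ by
\begin{gather*}
\HH_n^\star(\theta)=\sum_{j=0}^N\mathsf q(X^\star_{s_j},\tau_j^\star,\sy_j^\star;\theta),\\
\tau_j^\star=\frac{s_{j+K}-s_j}{Kh},\qquad
\sy_j^\star=\frac{\check Y_{s_{j+K}}-\check Y_{s_j}}{\sqrt{Kh}} .
\end{gather*}
On $\Omega_n$ and for $0\le j\le N$, we have $s_{j+K}\le T$, $\tau_j^\star\le m/K$ and $|\sy_j^\star|\le\sqrt{Lm/K}\le2L$.

\begin{lem}\label{lem:remove}
For $k=0,1,2$,
\[
\sup_{\theta\in\overline\Theta}\big|\p_\theta^k\HH_n(\theta)-\p_\theta^k\HH_n^\star(\theta)\big|
=O_p(n\beta_n)+o_p(\sqrt{nK}).
\]
\end{lem}

\begin{proof}
The pathwise bounds below are on $\Omega_n$.

\emph{Step 1: jumps, exceptional errors and the boundary.}
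Call $i\in\{1,\dots,n\}$ irregular if $(J,J')$ jumps in $(t_{i-1},t_i]$, or $\xi_i'\ne0$, or $\xi_i\ne\xi_{i-1}$. There are $O_p(1)$ irregular indices. If $[i-L,i]$ contains none, the differences in \eqref{eq:rule} are the same for $V$ and $V^\circ$. The two screenings thus disagree at $O_p(L)$ indices. With \eqref{eq:onOmega}, this gives $\max_{j\in\mathcal J_n}\tau_j=O_p(L^2)$.

A retained observation is within $AL\sqrt h=o(1)$ of at least $L/2$ of its $L$ predecessors. At most $(1/2-\gamma)L+O_p(1)$ of the predecessors have a contaminated covariate. So, with probability tending to one, all retained covariates lie in a fixed ball. As $|\sy_j|\le4L$ on $\mathcal J_n$, every summand of $\p_\theta^k\HH_n$ and $\p_\theta^k\HH_n^\star$ is $O_p(L^2)$, uniformly in $j$ and $\theta$.

Call $j$ ordinary if $0\le j\le N$ and $[j-L,j+m]$ contains no irregular index. The other $j$ are $O_p(m)$ in number, and they contribute $O_p(mL^2)=o_p(\sqrt{nK})$. For ordinary $j$, the indices $i=\nu(j)$ and $i'=\nu(j+K)$ equal $\nu^\circ(j)$ and $\nu^\circ(j+K)$, and
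\begin{equation}\label{eq:ordinary}
\tau_j=\tau_j^\star,\qquad X_{t_i}=X^\star_{s_j}+\Upsilon'_i,\qquad
\sy_j=\sy_j^\star+\frac{\Upsilon_{i'}-\Upsilon_i}{\sqrt{Kh}} .
\end{equation}
By \eqref{eq:onOmega}, $|\sy_j|\le4L$, so that $j\in\mathcal J_n$.

\emph{Step 2: surviving spikes.}
Put
\[
e_i=I\big(0<|U_i|\le L\sqrt h\big)\{2A(1+R_{i-1})+y_i\}.
\]
By Lemma \ref{lem:screen}(3) and \eqref{eq:onOmega}, $|U_i|\le\sqrt h\,e_i$ for $\circ$-retained $i$. By \eqref{eq:ordinary}, the two summands with an ordinary index $j$ differ by at most a constant times
\[
\sqrt h\,e_i(\tau_j^\star+|\sy_j^\star|^2)+K^{-1/2}(e_i+e_{i'})|\sy_j^\star|+K^{-1}(e_i^2+e_{i'}^2).
\]
Introduce the forward and backward oscillations
\[
F_i=\max_{0\le l\le m}\frac{|\cV_{t_{i+l}}-\cV_{t_i}|}{\sqrt{mh}},\qquad
G_i=\max_{0\le l\le m}\frac{|\cV_{t_i}-\cV_{t_{i-l}}|}{\sqrt{mh}} .
\]
Next to $e_i$ we use $\sqrt K|\sy_j^\star|\le\sqrt m\,F_i$. Next to $e_{i'}$ we use $\sqrt K|\sy_j^\star|\le\sqrt m\,G_{i'-1}+y_{i'}$ and $e_{i'}y_{i'}\le e_{i'}^2$. By $mh\lesssim1$ and \eqref{eq:mult}, the sum over ordinary $j$ is at most
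\begin{equation}\label{eq:bias}
\frac CK\sum_{i=1}^n(1+R_{i-1})\big\{\sqrt m\,e_i(1+F_i^2+G_{i-1})+e_i^2\big\}.
\end{equation}

We bound the expectation of \eqref{eq:bias} on the whole of $\Omega$. Assumption \ref{A:spike} and \eqref{eq:subg} give, for $l=1,2$,
\begin{align*}
E^{i-1}\big[y_i^l\,I(0<|U_i|\le L\sqrt h)\big]
&\le\int_0^\infty lz^{l-1}\min\{\pi_n,Ce^{-z^2/C}\}\,dz\\
&\lesssim\pi_n\{\log(1/\pi_n)\}^{l/2}.
\end{align*}
Hence $E^{i-1}[e_i^l]\lesssim\pi_n\ell_n^l(1+R_{i-1})^l$. Moreover $E^i[F_i^2]\le C$, while $R_{i-1}$ and $G_{i-1}$ are $\F_{t_{i-1}}$-measurable with bounded moments of all orders. Conditioning first on $\F_{t_i}$ and then on $\F_{t_{i-1}}$, we find that \eqref{eq:bias} has expectation at most
\[
CnK^{-1}\pi_n(\sqrt m\,\ell_n+\ell_n^2).
\]
This is $O(n\beta_n)$, because $\ell_n\lesssim\sqrt{\log n}\le\sqrt m$.
\end{proof}

\subsection{Basic limit theorems}
The leading term of the quasi-score involves the moving average
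\[
\bar M_t=\frac1K\sum_{j\in\Z}I(t_j<t\le t_{j+K})(M_t-M_{t_j}),\qquad
\sm_t=\frac{\bar M_t}{\sqrt{hv_K}} .
\]

\begin{lem}\label{lem:ma}
For bounded measurable processes $H,H'$ that do not depend on $n$,
\[
\int_0^TH_t[\sm_t]\,dt\cip0,\qquad
\int_0^TH'_t[\sm_t^{\otimes2}]\,dt\cip\frac12\int_0^TH'_t[c_t^{\otimes2}]\,dt .
\]
\end{lem}

\begin{proof}
We have $\sup_tE[|\sm_t|^4]\le C$. The dyadic step approximations of $H$ and $H'$ converge pathwise in $L^2[0,T]$. By the Cauchy--Schwarz inequality, it is therefore enough to find the limits of $\int_0^{t^*}\sm_t\,dt$ and $\int_0^{t^*}\sm_t^{\otimes2}dt$ for fixed $t^*\le T$.

Write $\bar M_t=\int_0^tk_n(t,u)\,dM_u$, where
\[
k_n(t,u)=K^{-1}\#\{j:\ t_j<u\le t\le t_{j+K}\}
\]
vanishes for $t-u\ge Kh$. The variables
\[
\sm_t\qquad\text{and}\qquad\sm_t^{\otimes2}-\frac1{hv_K}\int_0^tk_n(t,u)^2c_u^{\otimes2}\,du
\]
are $\F_t$-measurable, bounded in $L^2$, and centred given $\F_{t-Kh}$. Their integrals over $[0,t^*]$ thus have second moments $O(Kh)=o(1)$. For $u=t_i-xh$ with $0\le x<1$,
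\[
\frac1{hv_K}\int_u^\infty k_n(t,u)^2dt
=\frac1{v_K}\Big\{x+\sum_{l=1}^{K-1}\Big(1-\frac lK\Big)^2\Big\}
=\frac12+\frac{x-1/2}{v_K}.
\]
As a function of $u$, the sawtooth $x-1/2$ tends weakly to zero in $L^2[0,T]$. Fubini's theorem completes the proof, since the values $u\in[t^*-Kh,t^*]$ contribute $O(Kh)$.
\end{proof}

For a $\mathcal C^1$ map $\sB$ from $\R^{d'}$ to the symmetric $d\times d$ matrices, let $\sB_t=\sB(X^\star_{t-})$ and
\[
D_n(\sB)=\frac h2\sum_{j=0}^N\sB(X^\star_{s_j})\big[(\sy_j^\star)^{\otimes2}-\tau_j^\star S(X^\star_{s_j},\tz)\big].
\]

\begin{lem}\label{lem:lin}
We have $D_n(\sB)=O_p(\sqrt{Kh})$. If $g_n/K\to0$, then
\[
\frac{D_n(\sB)}{\sqrt{hv_K}}=\int_0^T(\sB_t\sm_t^Y)^\top dM_t^Y+o_p(1).
\]
\end{lem}

\begin{proof}
Let
\[
\Phi_{j,t}=I(s_j<t\le s_{j+K})(\cV_t-\cV_{s_j}),\qquad \bar\Phi_t=\frac1K\sum_{j=0}^N\Phi_{j,t}.
\]
The intervals $(s_j,s_{j+K}]$ are disjoint when $j$ runs through one residue class modulo $K$. So each $t$ lies in at most $K$ of them. All moments of $(s_{j+K}-t_j)/(Kh)$ are bounded. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities then give, for $l=2,4$,
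\begin{equation}\label{eq:Phi}
\frac1K\sum_{j=0}^N\int|\Phi_{j,t}|^l\,dt=O_p\big((Kh)^{l/2}\big),\qquad
\int|\bar\Phi_t|^2dt=O_p(Kh).
\end{equation}

Abbreviate $S(x)=S(x,\tz)$. On $\Omega_n$, It\^o's formula gives
\begin{align*}
D_n(\sB)&=\frac1K\sum_{j=0}^N\int_0^T\big(\sB(X^\star_{s_j})\Phi^Y_{j,t}\big)^\top d\check Y_t\\
&\quad+\frac1{2K}\sum_{j=0}^N\int_{s_j}^{s_{j+K}}\sB(X^\star_{s_j})\big[S(X^\star_t)-S(X^\star_{s_j})\big]dt .
\end{align*}
If $J'$ does not jump in $(s_j,s_{j+K}]$, then $X^\star_t-X^\star_{s_j}=\Phi^X_{j,t}$ on that interval. Only $O_p(K)$ of the intervals contain a jump. On $\Omega_n$, each of these has length at most $mh$, and $|\Phi_{j,t}|^2\le Lmh$ there.

In the first sum, replace $\sB(X^\star_{s_j})$ by $\sB_t$. By \eqref{eq:Phi}, the total integrand changes by a predictable process whose squared $L^2[0,T]$-norm is
\[
O_p\big((Kh)^2+Lm^2h^2\big)=o_p(Kh).
\]
By Lenglart's inequality, and the Cauchy--Schwarz inequality for the drift, the sum changes by $o_p(\sqrt{Kh})$.

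In the second sum, replace the integrand by $\sB_t[\p_xS(X_t^\star)[\Phi^X_{j,t}]]$. The error is $O(|\Phi_{j,t}|^2)$ on intervals without a jump and is bounded on the others. The sum therefore changes by $O_p(Kh+mh)=o_p(\sqrt{Kh})$. We have shown that
\begin{equation}\label{eq:lin}
D_n(\sB)=\int_0^T(\sB_t\bar\Phi_t^Y)^\top dM_t^Y+\int_0^TH_t[\bar\Phi_t]\,dt+o_p(\sqrt{Kh}),
\end{equation}
where $H_t[(x,y)]=\mu_t^\top\sB_ty+\frac12\sB_t[\p_xS(X^\star_t)[x]]$ is a bounded linear form. The first claim follows from \eqref{eq:Phi}.

For the second claim, consider
\[
\Psi_{j,t}=\Phi_{j,t}-I(t_j<t\le t_{j+K})(M_t-M_{t_j}),\qquad0\le j\le N.
\]
On the intersection of $(s_j,s_{j+K}]$ and $(t_j,t_{j+K}]$ we have $|\Psi_{j,t}|\le|M_{s_j}-M_{t_j}|+CKh$, and $E[|M_{s_j}-M_{t_j}|^2]\lesssim g_nh$. The length of their symmetric difference has $L^2$-norm at most $2g_nh$, and $\sup_t|\Psi_{j,t}|^2$ has $L^2$-norm $O(Kh)$. Hence
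\[
E\int|\Psi_{j,t}|^2dt\lesssim g_nKh^2+(Kh)^3.
\]
At each $t$, at most $2K$ of the $\Psi_{j,t}$ are nonzero. Only $O(m)$ terms of $\bar M$ with $j\notin[0,N]$ are nonzero on $[0,T]$. Therefore
\[
E\int_0^T|\bar\Phi_t-\bar M_t|^2dt\lesssim g_nh+(Kh)^2+mKh^2=o(Kh).
\]
We may thus replace $\bar\Phi$ by $\bar M$ in \eqref{eq:lin}. The $dt$-integral is then $o_p(\sqrt{Kh})$ by Lemma \ref{lem:ma}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Consistency and the Hessian matrix}
Let
\[
\HH_0(\theta)=-\frac1{2T}\int_0^T\big\{\log\det S(X^\star_t,\theta)+S(X^\star_t,\theta)^{-1}[S(X^\star_t,\tz)]\big\}dt .
\]
Each $t\in(s_{K-1},s_{N+1}]$ lies in exactly $K$ of the intervals $(s_j,s_{j+K}]$, $0\le j\le N$. For continuous $f$, \eqref{eq:onOmega} and dominated convergence give
\[
\frac1n\sum_{j=0}^N\tau_j^\star f(X^\star_{s_j})
=\frac1{KT}\sum_{j=0}^N\int_{s_j}^{s_{j+K}}f(X^\star_{s_j})\,dt
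\cip\frac1T\int_0^Tf(X^\star_t)\,dt .
\]
Apply the first claim of Lemma \ref{lem:lin} to $\sB=S(\cdot,\theta)^{-1}$ and to its $\theta$-derivatives. This shows that $n^{-1}\p_\theta^k\HH_n^\star(\theta)\cip\p_\theta^k\HH_0(\theta)$ for each $\theta$ and $k\le2$. These functions of $\theta$ have Lipschitz constants at most $Cn^{-1}\sum_j(\tau_j^\star+|\sy_j^\star|^2)=O_p(1)$, so the convergence is uniform. By Lemma \ref{lem:remove} and $\beta_n\to0$,
\begin{equation}\label{eq:ulln}
\sup_{\theta\in\overline\Theta}\big|n^{-1}\p_\theta^k\HH_n(\theta)-\p_\theta^k\HH_0(\theta)\big|\cip0,\qquad k\le2 .
\end{equation}

For positive definite $S_0$, the map $S\mapsto\log\det S+S^{-1}[S_0]$ has its only minimum at $S_0$. By Assumption \ref{A:id}, $\tz$ is a.s.\ the only maximizer of the continuous function $\HH_0$ on the compact set $\overline\Theta$. Hence $\tes\cip\tz$. Differentiation gives $-\p_\theta^2\HH_0(\tz)=\I(\tz)$, so \eqref{eq:ulln} yields $\hat\I_n\cip\I(\tz)$.

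With probability tending to one, $\p_\theta\HH_n(\tes)=0$. Taylor's formula, \eqref{eq:ulln} and Lemma \ref{lem:remove} then give
\begin{equation}\label{eq:taylor}
\{\I(\tz)+o_p(1)\}(\tes-\tz)=\frac1n\p_\theta\HH_n^\star(\tz)+O_p(\beta_n)+o_p(\sqrt{K/n}).
\end{equation}

\subsection{Gradient}
With $\sB^{k}=(S^{-1}(\p_{\theta_k}S)S^{-1})(\cdot,\tz)$, we have $\p_{\theta_k}\HH_n^\star(\tz)=h^{-1}D_n(\sB^k)$. By Lemma \ref{lem:lin} this is $O_p(\sqrt{nK})$, and \eqref{eq:taylor} proves part (1).

Under the conditions of part (2), \eqref{eq:gn} and Lemma \ref{lem:lin} give
\[
\frac{\p_\theta\HH_n^\star(\tz)}{\sqrt{nv_K}}=Z_T^n+o_p(1),\qquad
Z_t^{n,k}:=\frac1{\sqrt T}\int_0^t(\sB^k_u\sm_u^Y)^\top dM_u^Y .
\]

We use the following case of Jacod's theorem (\cite{Jac97}; \cite[Theorem IX.7.3]{JS03}). Let $Z^n$ be continuous square-integrable martingales starting at zero. Suppose that, for each $t$, $\langle Z^n\rangle_t\cip\int_0^t\Gamma_u\,du$ for an adapted process $\Gamma$, that $\langle Z^n,w'\rangle_t\cip0$, and that $\langle Z^n,\mathcal N\rangle_t\cip0$ for every bounded martingale $\mathcal N$ orthogonal to $w'$. Then $Z_T^n\scl(\int_0^T\Gamma_u\,du)^{1/2}\eta$.

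In our case $\langle Z^n,\mathcal N\rangle=0$, since $Z^n$ is an integral against $w'$. The first limit of Lemma \ref{lem:ma} gives $\langle Z^n,w'\rangle_t\cip0$. With $S_u=S(X^\star_{u-},\tz)$, the second gives
\[
\langle Z^{n,k},Z^{n,l}\rangle_t
=\frac1T\int_0^t(\sB^k_uS_u\sB^l_u)[(\sm^Y_u)^{\otimes2}]\,du
\cip\frac1{2T}\int_0^t\trace(\sB^k_uS_u\sB^l_uS_u)\,du .
\]
At $t=T$ the limit is $\I_{kl}(\tz)$, so $Z_T^n\scl\I(\tz)^{1/2}\eta$. Now \eqref{eq:taylor} and $\beta_n=o(\sqrt{K/n})$ yield \eqref{eq:clt}. The studentized statement follows from stability. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Introductory remarks}
The notation of this appendix is independent of Appendices \ref{app:aux} and \ref{app:main}. We write $\pi=\pi_n$, and $\phi$ is the standard normal density. We construct spikes of conditional probability at most $\pi$ under which $\theta=1$ looks like $\theta=1+\delta$ without spikes, where $\delta\asymp r_n$.

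Let $\theta=1$, $Z_j=h^{-1/2}(w_{t_j}-w_{t_{j-1}})$ and $\Upsilon_j=-\sqrt h\,u_j$. The data are equivalent to the scaled increments $z_j$, which satisfy
\[
z_j+u_j=u_{j-1}+Z_j .
\]
At each step we split the right-hand side into a visible part $z_j$ and a hidden part $u_j$. The split makes $z_j$ conditionally Gaussian with variance $1+\delta$, and it keeps the conditional law of $u_j$ given the data in a two-parameter family. A small drift in $z_j$ keeps the two parameters admissible, and this drift is essentially all that the data reveal. The idea of steering a hidden quantity while prescribing the law of the output is reminiscent of the insider's strategy in Kyle's model \cite{Kyl85}.

Fix constants $c_0\in(0,1]$ and $D\ge1$, to be chosen later, and put
\begin{gather*}
\omega=\frac{1-2\kappa}{40},\qquad \alpha=\frac\omega4,\qquad
a=\alpha\sqrt{\log(1/\pi)},\qquad l=3\sqrt{\log n},\\
q=\frac\pi{16},\qquad b_1=qa,\qquad b_2=q,\qquad
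\delta=c_0n^{-1/4}b_1^{1/2}=\frac{c_0\sqrt\alpha}4\,r_n .
\end{gather*}
Below, the constants $C,C_1,C_2$ depend only on $\kappa$, while the required size of $n$ may also depend on $c_0$ and $D$. From $n^{-\kappa}\le\pi<1/2$ we get
\begin{equation}\label{eq:orders}
b_i\le1,\qquad n^{-1/2}\le\delta\le n^{-1/4},\qquad \delta/b_i\le n^{-9\omega}.
\end{equation}
Also $l+3a\le4\sqrt{\log n}$, and $e^{a|z|}\le n^\omega$ for $|z|\le4\sqrt{\log n}$.

\subsection{A family of hidden laws}
Let $\se_x$ be the unit mass at $x$, and let $\sU$ be the uniform law on $[-a,a]$. For $m=(m_1,m_2)$, define the signed measures
\begin{gather*}
\rho_1=\frac{\se_a-\se_{-a}}{2a},\qquad\rho_2=\sU-\se_0,\\
\Lambda_m=(1-2q)\se_0+q\sU+\frac q2(\se_a+\se_{-a})+m_1\rho_1+m_2\rho_2 .
\end{gather*}
With respect to $\lambda=\se_0+\sU+\se_a+\se_{-a}$, the measure $\Lambda_m$ has the density
\[
\lambda_m(u)=\begin{cases}
1-2q-m_2,&u=0,\\ q+m_2,&0<|u|<a,\\ (q\pm m_1/a)/2,&u=\pm a.
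\end{cases}
\]
If $|m_i|\le b_i$ for $i=1,2$, then $\Lambda_m$ is a probability measure and $\lambda_m(0)\ge1/2$. Off the origin it is then dominated by $2q\sU+q(\se_a+\se_{-a})$, a measure of mass $4q$.

Write $s_i=m_i/b_i$, and let
\[
\mathcal M=\{m:\ 1-s_i^2\ge n^{-\omega},\ i=1,2\}.
\]
For $m\in\mathcal M$, define the drifts
\[
\beta_i=D\,\frac{\delta^2}{b_i}\,\frac{s_i}{1-s_i^2},
\qquad\text{so that}\qquad|\beta_i|\le D\delta n^{-8\omega}\le\delta .
\]
Let $p=p_m$ be the $N(\beta_1,1+\delta)$ density, and put
\begin{gather*}
F(z)=\int_{-\infty}^z(p-\phi),\qquad k(z)=\int_{-\infty}^z\rho_2*\phi,\\
f_1=\Lambda_m*F-\beta_2k,\qquad f_2=\Lambda_m*F'-\beta_2\,\sU*\phi .
\end{gather*}
Finally, let $\chi^m=(\chi_1,\chi_2)=(f_1/p,\,f_2/p)$.

\begin{lem}\label{lem:alg}
For $m\in\mathcal M$,
\begin{equation}\label{eq:conv}
\Lambda_m*p+\rho_1*f_1+\rho_2*f_2=\Lambda_m*\phi .
\end{equation}
Moreover, for $i=1,2$,
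\begin{equation}\label{eq:chi}
\begin{gathered}
\sup_{|z|\le l+2a}|\chi_i(z)|\le b_in^{-7\omega},\qquad
\int_{-l}^l\chi_i^2\,p\le C\delta^2,\\
\Big|\int_{-l}^l\chi_i\,p+\beta_i\Big|\le n^{-4}.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
For a $\mathcal C^1$ function $f$ we have $\rho_1*f=-\sU*f'$. Hence $\rho_1*f+\rho_2*f'=-f'$ and $\rho_1*k+\rho_2*\sU*\phi=0$. Taking $f=\Lambda_m*F$ gives \eqref{eq:conv}. We also have $\int F=-\beta_1$, and $\int k=0$ because $\sU$ is centred. Therefore $\int f_i=-\beta_i$ for $i=1,2$.

Let $p^{(t)}$ be the $N(t\beta_1,1+t\delta)$ density, $0\le t\le1$. It satisfies $\p_tp^{(t)}=-\beta_1\p_zp^{(t)}+\frac\delta2\p_z^2p^{(t)}$, and so does its distribution function. Integrating in $t$ gives, for all $z$,
\begin{equation}\label{eq:F}
|F(z)|+|F'(z)|\le C\delta(1+z^2)\int_0^1p^{(t)}(z)\,dt .
\end{equation}
By the mean value theorem,
\begin{equation}\label{eq:k}
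|k(z)|+\sU*\phi(z)\le(1+a)\max_{|u|\le a}\phi(z-u)\le(1+a)\phi(z)e^{a|z|}.
\end{equation}

On $|z|\le4\sqrt{\log n}$ we have $1/2\le p^{(t)}/\phi\le2$ and $|\beta_2|(1+a)e^{a|z|}\le\delta$. The measure $\Lambda_m$ has mass at most $\pi$ off the origin. Thus, for $|z|\le l+2a$,
\[
|\chi_i(z)|\le C\delta(1+z^2)\{1+\pi(1+a^2)e^{a|z|}\}.
\]
The right-hand side is at most $\delta n^{2\omega}$, which gives the first bound in \eqref{eq:chi} by \eqref{eq:orders}. The integral of its square against $p$ over $[-l,l]$ is at most
\[
C\delta^2\{1+\pi^2(1+a^2)^4e^{2a^2}\}.
\]
Since $e^{2a^2}\le1/\pi$, this gives the second bound. Finally, $l-a\ge2.9\sqrt{\log n}$. The Gaussian tails in \eqref{eq:F} and in the first inequality of \eqref{eq:k} give $\int_{|z|>l}|f_i|\le n^{-4}$, and the third bound follows.
\end{proof}

\subsection{Construction of the spikes}
Fix $m\in\mathcal M$. Since $1-|s_i|\ge n^{-\omega}/2$, \eqref{eq:chi} gives $|m_i+\chi_i(z)|\le b_i$ for $|z|\le l+2a$. Consequently,
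\[
\psi(x,u):=p(x-u)\,\lambda_{m+\chi^m(x-u)}(u)\ge0,\qquad|x|\le l+a,\ |u|\le a .
\]
As $\lambda_m$ is affine in $m$, identity \eqref{eq:conv} says that
\begin{equation}\label{eq:marg}
\int\psi(x,u)\,\lambda(du)=\Lambda_m*\phi(x).
\end{equation}
Put $g(x)=\int_{u\ne0}\psi(x,u)\lambda(du)$ and $g_0(x)=\lambda_m(0)\phi(x)$. The domination noted above, and $p\le2\phi$, give
\begin{equation}\label{eq:g}
\int_{|x|\le l+a}g(x)\,dx\le4q,\qquad g(x)\le8q\,\phi(x)e^{a|x|}\le\pi e^{a|x|}g_0(x).
\end{equation}

One step of the mechanism takes the previous hidden value $v\in[-a,a]$ and an independent $Z\sim N(0,1)$, and forms $x=v+Z$. If $|x|>l+a$, it sets $u=0$. Otherwise it creates a spike with probability
\[
\varpi(v,x)=\begin{cases}
I(v=0)\,g(x)/g_0(x),&g(x)\le g_0(x),\\
g(x)/(\Lambda_m*\phi)(x),&g(x)>g_0(x).
\end{cases}
\]
In that event $u$ is drawn from $I(u\ne0)\psi(x,u)\lambda(du)/g(x)$, and otherwise $u=0$. The output is $z=x-u$.

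\begin{lem}\label{lem:step}
\begin{enumerate}
\item For every $v\in[-a,a]$, the probability that $u\ne0$ is at most $\pi$.
\item If $v\sim\Lambda_m$, the law of $(z,u)$ restricted to $\{|z|\le l\}$ is $p_m(z)\,dz\,\Lambda_{m+\chi^m(z)}(du)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:g}, the first case in the definition of $\varpi$ contributes at most $4q/\lambda_m(0)\le\pi/2$. The second case requires $e^{a|x|}>1/\pi$, and hence
\[
|Z|>(\alpha^{-1}-\alpha)\sqrt{\log(1/\pi)}\ge2\sqrt{\log(1/\pi)}.
\]
This has probability at most $\pi^2\le\pi/2$.

(2) In both cases $\int\varpi(v,x)\phi(x-v)\Lambda_m(dv)=g(x)$. So $(x,u)$ has the density $\psi$ with respect to $dx\,\lambda(du)$ on $\{|x|\le l+a,\ u\ne0\}$. Since $x$ has the density $\Lambda_m*\phi$, \eqref{eq:marg} extends this to $u=0$. Now change variables to $z=x-u$, noting that $|z|\le l$ implies $|x|\le l+a$.
\end{proof}

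We iterate this step. Let $m^{(0)}=0$, and let $E_0$ be the whole space. On $E_{j-1}$, run the step with $m=m^{(j-1)}$, $v=u_{j-1}$ and $Z=Z_j$ to obtain $(z_j,u_j)$, and set
\[
m^{(j)}=m^{(j-1)}+\chi^{m^{(j-1)}}(z_j),\qquad
E_j=E_{j-1}\cap\{|z_j|\le l,\ m^{(j)}\in\mathcal M\}.
\]
Off $E_{j-1}$, set $u_j=0$. The randomization at step $j$ uses fresh variables, independent of $w$, which are added to the filtration at time $t_j$. With $u_0=0$, Lemma \ref{lem:step}(1) shows that Assumption \ref{A:spike} holds. Let $\mathsf P_0$ be the resulting law of $(z_1,\dots,z_n)$.

Let $\mathsf P_\Lambda$ be the law obtained from an independent $u_0\sim\Lambda_0$ instead. Since $\Lambda_0(\{0\})=1-2q$, the total variation distance satisfies
\begin{equation}\label{eq:tv1}
d_{\rm TV}(\mathsf P_0,\mathsf P_\Lambda)\le2q\le1/16.
\end{equation}
Both $m^{(j)}$ and $E_j$ are determined by $z_1,\dots,z_j$. When $u_0\sim\Lambda_0$, Lemma \ref{lem:step}(2) and induction show that the law of $(z_1,\dots,z_j,u_j)$ restricted to $E_j$ is
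\[
\prod_{i=1}^jp_{m^{(i-1)}}(z_i)\,dz_i\ \Lambda_{m^{(j)}}(du_j).
\]
Let $\mathsf Q$ be the law on $\R^n$ under which $z_j$, given the past, has the density $p_{m^{(j-1)}}$ on $E_{j-1}$ and is $N(0,1+\delta)$ elsewhere. Then $\mathsf P_\Lambda$ and $\mathsf Q$ agree on $E_n$, so that
\begin{equation}\label{eq:tv2}
d_{\rm TV}(\mathsf P_\Lambda,\mathsf Q)\le\mathsf Q[E_n^c].
\end{equation}

\subsection{Confinement and conclusion}
Let $N=\lceil2/\omega\rceil$ and $W(s)=(1-s^2)^{-N}$ for $|s|<1$. Then
\[
W'(s)=2Ns(1-s^2)^{-N-1},\qquad W''(s)\le C(1-s^2)^{-N-2}.
\]
Fix $i\in\{1,2\}$ and $m\in\mathcal M$, and write $s=s_i$ and $\epsilon=\delta^2/b_i^2$. By \eqref{eq:chi}, for $|z|\le l$ every $\tilde s$ between $s$ and $s+\chi_i(z)/b_i$ satisfies $1-\tilde s^2\ge(1-s^2)/2$. Taylor's formula, \eqref{eq:chi} and $n^{-4}/b_i\le\epsilon$ give
\[
\int_{-l}^lW\Big(s+\frac{\chi_i(z)}{b_i}\Big)p(z)\,dz
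\le W(s)+\epsilon\,\frac{C_1-2NDs^2}{(1-s^2)^{N+2}} .
\]
Choose $D=C_1+1$. Considering $s^2\ge1/2$ and $s^2<1/2$ separately, we see that the last fraction is at most $C_2-(1-s^2)^{-2}$, with $C_2=2^{N+2}(C_1+1)$.

Write $s^{(j)}=m_i^{(j)}/b_i$ and $E_j'=E_{j-1}\cap\{|z_j|\le l\}$, which contains $E_j$. We have shown that
\begin{multline*}
E_{\mathsf Q}\big[W(s^{(j)})I(E_j')\big]\\
\le E_{\mathsf Q}\Big[\Big\{W(s^{(j-1)})+\epsilon C_2-\epsilon\big(1-(s^{(j-1)})^2\big)^{-2}\Big\}I(E_{j-1})\Big].
\end{multline*}
Summing over $j$ and using $W(0)=1$, we obtain
\begin{multline}\label{eq:lyap}
\sum_{j=1}^nE_{\mathsf Q}\big[W(s^{(j)})I(E_j'\setminus E_j)\big]\\
+\epsilon\sum_{j=1}^nE_{\mathsf Q}\Big[\big(1-(s^{(j-1)})^2\big)^{-2}I(E_{j-1})\Big]\le1+C_2n\epsilon .
\end{multline}

If the $i$th coordinate violates its constraint in $\mathcal M$ on $E_j'\setminus E_j$, then $W(s^{(j)})\ge n^{\omega N}\ge n^2$. By \eqref{eq:lyap} and $\epsilon\le1$, this happens for some $j$ with $\mathsf Q$-probability $O(1/n)$. Also $\mathsf Q[\max_j|z_j|>l]\le n^{-3}$. Hence $\mathsf Q[E_n^c]\to0$.

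Let $\mathsf P_1=N(0,1+\delta)^{\otimes n}$, the law of $(z_j)$ for $\theta=1+\delta$ without spikes. By the chain rule for the Kullback--Leibler divergence and \eqref{eq:lyap} with $i=1$,
\begin{align*}
{\rm KL}(\mathsf Q\,\|\,\mathsf P_1)
&=\frac1{2(1+\delta)}\sum_{j=1}^nE_{\mathsf Q}\big[\beta_1(m^{(j-1)})^2I(E_{j-1})\big]\\
&\le D^2\delta^2\Big(1+\frac{C_2n\delta^2}{b_1^2}\Big)=D^2(\delta^2+C_2c_0^4).
\end{align*}
Choose $c_0$, depending only on $\kappa$, so small that Pinsker's inequality gives $d_{\rm TV}(\mathsf Q,\mathsf P_1)\le1/16$ for large $n$. With \eqref{eq:tv1} and \eqref{eq:tv2}, this yields $d_{\rm TV}(\mathsf P_0,\mathsf P_1)\le1/5$ for large $n$. For any estimator $\tilde\theta_n$, therefore,
\[
\mathsf P_0\big[|\tilde\theta_n-1|\ge\delta/2\big]
+\mathsf P_1\big[|\tilde\theta_n-1-\delta|\ge\delta/2\big]\ge4/5 .
\]
The theorem follows with $c=c_0\sqrt\alpha/8$. \qed

\end{document}
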